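# On Which Sets Are Capacity Regions of Wiretap Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets are capacity regions of discrete memoryless wiretap networks with computable transition probabilities. The sources have private keys, the error probability vanishes, and secrecy is weak or strong. The regions are exactly the compact, convex, downward closed sets in which an algorithm can list a dense set of rational points. Each of them is already the capacity region of a network with dyadic transition probabilities and no eavesdropper. We also prove that these are exactly the sets given by a formula in the entropic region that involves only conditional independence constraints and one bound on the total entropy. Hence every such wiretap network, with any noise, interference and feedback, has an exact entropic characterization. The results are existence theorems, and the sizes of the network and of the formula depend on the region. The proofs use the theorem of Bowen, Chapman and Vidick on tailored nonlocal games.

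## I. Introduction

Suppose that $k$ sources send independent messages through a discrete memoryless network (DMN), while an eavesdropper listens at one of several possible sets of nodes. The capacity region is compact, convex and downward closed. We ask what else is true of all such regions, and whether one kind of formula describes them all.

Information theoretic secrecy began with Shannon [1]. For a single wiretap channel, Wyner [2] and Csiszár and Körner [3] found the capacity, and Maurer and Wolf [4] showed that it is the same under weak and strong secrecy. Cai and Yeung [5] started the study of noiseless wiretap networks.

For noiseless acyclic networks without an eavesdropper, Yan, Yeung and Zhang [6] expressed the capacity region through the entropic region $\Gamma_N^*$. Chan and Grant [7] studied secrecy in the same terms. Jalali and Ho [8] extended the equivalence of weak and strong secrecy to general DMNs. For noiseless acyclic wiretap networks they also gave inner and outer bounds of the following form: intersect $\Gamma_N^*$ with hyperplanes, take the convex closure, impose further linear constraints, and project. They gave no description of this form for noisy networks.

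The known descriptions for noisy networks use a richer language. Hassibi and Shadbakht [9] restrict the entropy vectors to distributions compatible with the channel. Li [10] uses first-order formulas with many alternating quantifiers, and [11] gives a single-letter characterization for the broadcast channel. Exact solvability of network coding problems is undecidable [12], [13]. The result closest to ours is [14], which shows that the capacities of acyclic Gaussian networks with one message are exactly the nonnegative lower semicomputable numbers. A region, however, is not determined by finitely many numbers, and one network has to match its boundary in every direction.

In this paper we answer both questions for finite alphabets and any number of messages, assuming computable transition probabilities and private keys at the sources. The only further property of a capacity region is that an algorithm can approximate it from the inside. Moreover, formulas of the kind used in [6] and [8] describe exactly this class of sets.

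The main difficulty is that a code can violate any intended structure at a small fraction of the channel uses. To obtain a prescribed region exactly, every violation must lose more rate than it gains. We encode a rate vector in a forest of binary trees, whose level $j$ pays the $j$th binary digit and certifies the first $2j$ digits. Encoding a number by frequencies at increasingly sparse levels is an idea of Hochman and Meyerovitch [15]. The certificates come from the games of Bowen, Chapman, Lubotzky and Vidick [16], [17]. We convert these games into local rules with only a polynomial loss of soundness, which the exponentially growing precision outweighs. The rules are then enforced in two ways: by a memoryless channel, and by conditional independence constraints.

Section II fixes the notation. Section III defines the model, states the results and proves that capacity regions can be approximated from the inside. Section IV constructs the local rules, Section V turns them into a network, and Section VI turns them into an entropic formula. Section VII concludes. The conversion of games into local rules is in Appendix A.

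## II. Notation and definitions

### A. Notation

We write $[i:j]=\{i,\dots,j\}$. Logarithms are to base 2, and vectors are compared coordinatewise. For $\mathcal B\subseteq\mathbb R_+^k$, let
$$\Lambda(\mathcal B)=\{\mathbf r\in\mathbb R_+^k:\ \mathbf r\le \mathbf r'\text{ for some }\mathbf r'\in\mathcal B\}.$$
A *weight* is a probability vector $\lambda\in\mathbb R_+^k$.

### B. Convex corners

A *convex corner* is a nonempty compact convex set $\mathcal R\subseteq\mathbb R_+^k$ with $\Lambda(\mathcal R)=\mathcal R$. It consists of the $\mathbf r\ge0$ that satisfy $\langle\lambda,\mathbf r\rangle\le\mu(\lambda)$ for all weights, where $\mu(\lambda)=\max_{\mathbf r\in\mathcal R}\langle\lambda,\mathbf r\rangle$.

The corner is *enumerable* if it is the closure of a set $\mathcal Q$ of rational points that an algorithm can list. We always take $\mathcal Q$ to contain every nonnegative rational point below one of its points. The smallest convex corner containing a bounded computable sequence of points of $\mathbb R_+^k$ is enumerable.

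### C. Entropic region

The entropy vector of $N$ random variables with finite alphabets is $\mathbf h=(H(X_\alpha))_{\alpha\subseteq[1:N]}$. The set of all such vectors is $\Gamma_N^*$. An *independence subspace* $\Gamma$ is a linear subspace defined by equations $I(X_\alpha;X_\beta|X_\gamma)=0$. The index sets may overlap, so functional dependence is included. Let $\mathrm{Proj}(\mathbf h)=(h_1,\dots,h_k)$, and let $\overline{\rm con}$ denote convex closure.

### D. Systems of local rules

A *system* consists of a finite alphabet $\Sigma$, sets $E_1,\dots,E_m\subseteq\Sigma^2$, and a set $\mathrm{Rel}(\sigma)\subseteq[1:m]^3$ for each $\sigma\in\Sigma$. A *structure* is a finite set $V$ with permutations $g_1,\dots,g_m$ and labels $\sigma:V\to\Sigma$. A point $v$ is *correct* if
$$(\sigma(v),\sigma(g_av))\in E_a\ \text{ for all }a,\qquad g_{a_1}g_{a_2}v=g_{a_3}v\ \text{ for all }(a_1,a_2,a_3)\in\mathrm{Rel}(\sigma(v)).$$
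Otherwise it is a *defect*. A nonempty structure without defects is *perfect*.

More generally, a *rule* has a finite list of words $w$ in the $g_a^{\pm1}$. At $v$ it reads the labels of the points $wv$, and either rejects or demands some equations $wv=w'v$.

Every rule can be turned into a system. Introduce a permutation $g_w$ for each final segment $w$ of a listed word, and tie these together by equations of the forms $g_\emptyset g_\emptyset v=g_\emptyset v$, $g_ag_wv=g_{aw}v$ and $g_ag_{a^{-1}w}v=g_wv$. Store copies of the labels of the points $g_wv$ in the label of $v$, and check them by the sets $E$. Perfect structures for the rule extend to perfect structures for the system. A point that is correct for the system satisfies the rule.

## III. Discrete memoryless networks

We use the network model of [8]. There are finitely many nodes, with finite input and output alphabets and a memoryless transition function. The input of a node at time $i$ may depend on its outputs before time $i$. Source $s\in\mathcal S=[1:k]$ has a uniform message $M_s$ for a nonempty set $\mathcal D_s$ of other nodes. It also has a private uniform key of any finite size, as in the noiseless model of [8] and in the proof there that weak and strong secrecy agree. Messages and keys are independent. The eavesdropper sees the outputs $Y_\alpha^n$ of one set $\alpha$ of nodes from a collection $\mathcal A$.

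A vector $\mathbf r\in\mathbb R_+^k$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a code of blocklength $n$ such that:

1. the rate of source $s$ is at least $r_s-\epsilon$;
2. $\mathrm P(\hat M_{s\to t}\ne M_s)\le\epsilon$ for all $s$ and $t\in\mathcal D_s$;
3. for all $\alpha\in\mathcal A$, $I(M_{\mathcal S};Y_\alpha^n)$ is at most $n\epsilon$ (weak secrecy) or at most $\epsilon$ (strong secrecy).

**Theorem 1.** *For every $k\ge1$ and $\mathcal R\subseteq\mathbb R_+^k$, the following are equivalent.*

*(i) $\mathcal R$ is the capacity region, under weak or under strong secrecy, of a DMN with computable transition probabilities.*

*(ii) $\mathcal R$ is the capacity region of a DMN with dyadic rational transition probabilities, one destination for each source, and no eavesdropper.*

*(iii) For some $N$, some independence subspace $\Gamma$ and some rational $c>0$,*
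$$\mathcal R=\Lambda\Big(\mathrm{Proj}\big(\overline{\rm con}(\Gamma_N^*\cap\Gamma)\cap\{\mathbf h:\ h_{[1:N]}\le c\}\big)\Big).\tag{1}$$

*(iv) $\mathcal R$ is an enumerable convex corner.*

For example, the quarter disc $r_1^2+r_2^2\le1$ is the capacity region of a finite network with dyadic transition probabilities. For $k=1$, the capacities of such networks are exactly the nonnegative lower semicomputable numbers.

*Remark 1.* We do not claim an algorithm that produces the network in (ii) or the formula in (iii). The construction uses finitely many facts about $\mathcal R$ in addition to its enumeration. Unlike [14], we also do not fix the number of nodes.

Clearly (ii) implies (i). We prove below that (i) implies (iv). Section V proves that (iv) implies (ii), and Section VI proves that (iii) and (iv) are equivalent. Both sections use the following result, in which $\mathbf b(v)$ and $\mathbf e(v)$ stand for $\mathbf b(\sigma(v))$ and $\mathbf e(\sigma(v))$.

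**Theorem 2.** *For each enumerable convex corner $\mathcal R$ there is a polynomial $C$ with the following property. For every $L\ge1$ there are a system with $m\le C(L)$, a base reward $\mathbf b:\Sigma\to\mathbb N^k\cap2^L\mathcal R$ and a bonus $\mathbf e:\Sigma\to\mathbb N^k$ such that:*

*(a) for a dense set of $\mathbf p\in\mathcal R$, some perfect structure has $\sum_v(\mathbf b(v)+\mathbf e(v))=|V|\,2^L\mathbf p$;*

*(b) for every structure with $D$ defects and every weight $\lambda$,*
$$\sum_v\langle\lambda,\mathbf e(v)\rangle\le\sum_v\min\{1,\ 2^L\mu(\lambda)-\langle\lambda,\mathbf b(v)\rangle\}+C(L)D.\tag{2}$$

Thus a point earns rewards of order $2^L$, while a defect allows an extra gain that is only polynomial in $L$.

### A. Capacity regions are enumerable

Both capacity regions are bounded, closed and downward closed, and they are convex by time sharing. To each code of blocklength $n$, associate the point
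$$q_s=\frac1n\Big[H(M_s)-\max_{t\in\mathcal D_s}H(M_s|\hat M_{s\to t})-\max_{\alpha\in\mathcal A}I(M_{\mathcal S};Y^n_\alpha)\Big]^+,$$
where an empty maximum is zero. These points form a computable sequence. By Fano's inequality, the convex corner that they generate contains the weak secrecy region. It remains to show that each of them is achievable under strong secrecy. We use the binning argument of [18].

Run the code $\ell$ times independently, and fix a small $\gamma>0$. Each source with $q_s>0$ assigns to $M_s^\ell$ two random bin indices $F_s$ and $M'_s$. Their rates per run are $\max_tH(M_s|\hat M_{s\to t})+\gamma$ and $nq_s-2\gamma$. By the Slepian–Wolf theorem, $F_s$ lets all destinations recover $M_s^\ell$ with vanishing error.

For every $\alpha$, the sum of the two rates is less than
$$H(M_s)-I(M_{\mathcal S};Y_\alpha^n)\le H(M_s|M_{\mathcal S\setminus s},Y_\alpha^n).$$
Apply the leftover hash lemma to one source at a time. On average over the binning, $(F,M')$ is then exponentially close in total variation to being uniform and independent of $Y_\alpha^{n\ell}$.

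We may therefore draw $(F,M')$ uniformly and let each source use its key to choose $M_s^\ell$ from its bin. Fix a good binning and a good value of $F$. This gives a code for $M'$ with vanishing error. Its leakage tends to zero, because the total variation is exponentially small. Hence (i) implies (iv). ∎

## IV. Local rules for a convex corner

This section proves Theorem 2 from the following lemma, which is proved in Appendix A.

**Lemma 1.** *A polynomial-time algorithm maps each Turing machine $M$ to a system $\mathfrak G_M$ with $m=\mathrm{poly}(|M|)$ permutations and alphabet $\{0,1\}^m$, whose sets $E_a$ and $\mathrm{Rel}$ are given by Boolean circuits. If $M$ halts, $\mathfrak G_M$ has a perfect structure. Otherwise, every structure $V$ has at least $|V|/\mathrm{poly}(|M|)$ defects.*

Constants and polynomials in this section may depend on $\mathcal R$, but not on $L$.

### A. A rule with unbounded labels

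We first allow all binary strings as labels, and call the points *cells*. The rule will have eight permutations, run in polynomial time, and not depend on $L$. It rejects labels that do not have the following format.

Fix an integer $c_0$ with $\mathcal R\subseteq[0,c_0]^k$. A cell has a *type* $(L,j,\mathbf q)$, where $L$ and the *level* $j$ are written in unary, and $\mathbf q\in4^{-j}\mathbb N^k$ has entries at most $2^Lc_0$. To this type belongs the machine that halts if and only if $2^{-L}\mathbf q\in\mathcal Q$. Its description has length $O(L+j)$. Let $m$, $E_a$ and $\mathrm{Rel}$ refer to its system from Lemma 1.

A cell of level 0 is a *leaf*, and its base reward is $\mathbf q$. A cell of level $j\ge1$ also has a *position* $(a_1,a_2,a_3)\in[1:m]^3$ and a *game label* in $\{0,1\}^m$. Leaves and cells in position $(1,1,1)$ are *tree cells*, and each carries a *side* in $\{0,1\}$. The bonus of a tree cell of level $j\ge1$ is the vector of $j$th binary digits after the point of $\mathbf q$. Other cells have no bonus.

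The permutations are $A_0,A_1$ and $\rho_i,F_i$ for $i\in[1:3]$. At a cell $u$ of level $j\ge1$, the rule demands the following.

1. If $u$ is a tree cell, its *child* $A_su$, for $s=0,1$, is a tree cell with side $s$ and type $(L,j-1,\mathbf q')$. Here $\mathbf q'$ is $\mathbf q$ rounded down to a multiple of $4^{1-j}$.
2. If $a_i<m$, then $\rho_iu$ has the same type and game label as $u$, and its position has $a_i$ increased by one. The corresponding statement holds for $\rho_i^{-1}u$ if $a_i>1$. If $a_i,a_{i'}<m$, then $\rho_i\rho_{i'}u=\rho_{i'}\rho_iu$.
3. $F_iu$ has the same type and position as $u$. If $i'\ne i$ and $a_{i'}<m$, then $F_i\rho_{i'}u=\rho_{i'}F_iu$. If $a_1=a_2=a_3$, then $F_1u=F_2u=F_3u$.
4. The game labels of $u$ and $F_1u$ form a pair in $E_{a_1}$. If the position of $u$ belongs to $\mathrm{Rel}$ of its game label, then $F_1F_2u=F_3u$.

*Perfect structures.* Let $\mathbf p\in\mathcal Q$ be dyadic, and let $2^L\mathbf p$ have $J$ digits after the point. Such points are dense in $\mathcal R$. Take a forest of complete binary trees of height $J$. At level $j$, let $\mathbf q$ be $2^L\mathbf p$ rounded down to $2j$ digits.

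All the corresponding machines halt. So, for a suitable number of trees, the tree cells of each level $j\ge1$ can be given a perfect structure $(g_a)$ for the system of that level. Extend each such cell $v$ to a cube $\{v\}\times[1:m]^3$, and put $F_i(v,\mathbf a)=(g_{a_i}v,\mathbf a)$. Complete all partial injections to permutations arbitrarily.

The result is perfect. If it has $n$ leaves, it has $2^{-j}n$ tree cells of level $j$, so its total reward is $n2^L\mathbf p$. For each fixed $\kappa$,
$$\sum_{u}|\text{label of }u|^\kappa\le n\sum_j2^{-j}\mathrm{poly}(L+j)\le n\,\mathrm{poly}(L).\tag{3}$$

*False certificates.* Consider any structure, a type of level $j\ge1$ whose machine does not halt, and the number $D'$ of defects of that type. The *cube* of a tree cell $v$ consists of the cells
$$[v,\mathbf a]=\rho_1^{a_1-1}\rho_2^{a_2-1}\rho_3^{a_3-1}v.$$
From a cell of the given type, walk back to position $(1,1,1)$ and then forward through the cube. By rule 2, either the cell lies in a cube without defects, or one of $\mathrm{poly}(m)$ fixed words takes it to a defect of its type. So at most $\mathrm{poly}(m)D'$ cells of this type lie outside cubes without defects.

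For all but $\mathrm{poly}(m)D'$ tree cells $v$ of this type, the cube of $v$ and its images under the $F_i$ therefore lie in cubes without defects. Rule 3 then gives
$$F_i[v,\mathbf a]=[g_{a_i}v,\mathbf a]$$
for certain partial injections $g_a$. Complete them to permutations. By rule 4, we obtain a structure for the system of Lemma 1 with at most $\mathrm{poly}(m)D'$ defects. Hence
$$\#\{\text{tree cells of this type}\}\le\mathrm{poly}(L+j)\,D'.\tag{4}$$

*The bonus.* Suppose that there are $D$ defects, and that every leaf has a type $(L,0,\mathbf b)$ with $\mathbf b\in2^L\mathcal R$. Give each cell the mass $\langle\lambda,\mathbf e\rangle\le1$. Proceeding from the top, let each correct tree cell of positive level pass half of all its mass to each child. A cell has at most one correct parent, so it receives mass at most 1. The defects therefore retain mass at most $2D$, and the rest reaches the leaves.

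Consider a leaf with $\mathbf q_0=\mathbf b$ whose successive correct ancestors carry $\mathbf q_1,\dots,\mathbf q_J$. All these vectors are truncations of $\mathbf q_J$. So the leaf receives at most $\langle\lambda,\mathbf q_J-\mathbf b\rangle\le1$.

If $\mathbf q_J\in2^L\mathcal R$, this is at most $2^L\mu(\lambda)-\langle\lambda,\mathbf b\rangle$. Otherwise, let $j\ge1$ be the first index with $\mathbf q_j\notin2^L\mathcal R$. Comparison with $\mathbf q_{j-1}$ shows that this bound is exceeded by at most $4^{1-j}$. Charge the excess to the ancestor of level $j$. Its machine does not halt, and at most $2^j$ leaves charge it. By (4), the total excess is at most
$$\sum_{j\ge1}2^j4^{1-j}\,\mathrm{poly}(L+j)\,D\le\mathrm{poly}(L)\,D.$$
This proves (2), with the left sum over all cells and the right sum over the leaves.

### B. Finite labels

Turn the rule into a system as in Section II-D. It still has string labels and a constant number of permutations $g_a$, its tests run in polynomial time, and (3) still holds. We replace each cell by a rectangular computation table over a finite alphabet.

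There are two permutations, *right* and *up*, and labels mark the four borders. A step to the right from a point off the right border must lead off the left border and preserve the top and bottom marks. The same is required of *up*, with the directions exchanged. The two steps must commute at points off the right and top borders. A *corner* is a point marked both left and bottom.

On separate tracks, the bottom row holds the label of the cell and copies of the labels of its neighbors, each followed by an end marker and blanks. The corner stores the set $\mathrm{Rel}$, the bonus, and whether the cell is a leaf. The usual local rules force the rectangle to be an accepting computation of a fixed machine, which checks these data and the conditions $E_a$.

For each $a$ there is a permutation $\hat g_a$. It must send corners to corners and satisfy the stored equations there. Along the bottom row, up to the end marker of track $a$, it must commute with *right* and match track $a$ with the neighbor's own label.

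Finally, a leaf corner stores a base reward $\mathbf b$ from the finite set $\mathbb N^k\cap2^L\mathcal R$. The rule checks that the bottom row starts with $(L,0,\mathbf b)$, by passing the remaining part of this string along the row. Only the alphabet and its rule depend on $L$; the number of permutations is constant.

By (3), the perfect structures above become perfect structures with at most $Z=\mathrm{poly}(L)$ points per leaf.

Conversely, take a structure with $D$ defects. From each corner, scan the bottom row and then the columns above it, stopping each scan at a border or a defect. Injectivity and the border marks imply that the row scans are pairwise disjoint and that the column scans are pairwise disjoint. So at most $2D$ corners meet a defect. For every other corner, the commutation rule shows that the scanned points form a rectangle with an accepting computation.

Take these other corners as cells. Restrict each $\hat g_a$ to them and complete it to a permutation. This gives a structure with string labels and $O(D)$ defects. Each discarded corner has $\langle\lambda,\mathbf e\rangle\le1$. Hence (2) holds, with the right sum over the leaf corners.

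### C. One leaf per point

Turn the last rule into a system, include a named inverse $f'$ with $f'f=\mathrm{id}$ for each permutation $f$, and allow idle points without rewards. After padding, each of our perfect structures lives on a set $V\times[1:Z]$ whose leaf corners are $V\times\{1\}$.

Represent each permutation $f$ by $Z^2$ permutations $f_{ij}$ of $V$. The label of $v$ lists the labels of its $Z$ points, of which exactly the first is a leaf corner. For each $f$ and $i$, it also gives the index $j$ with $f(v,i)=(f_{ij}v,j)$. The rule at $v$ demands that all $Z$ points be correct. It uses words of length at most two, so it yields a system with $\mathrm{poly}(L)$ permutations. Let $\mathbf b(v)$ be the base reward of the leaf, and $\mathbf e(v)$ the sum of the $Z$ bonuses. Then (a) holds.

If this system has $D$ defects, each map $f$ is injective on the points above correct $v$, because $f'f$ fixes them. Changing $f$ at no more than $ZD$ points makes it a permutation. The resulting structure on $V\times[1:Z]$ has $O(ZD)$ defects, which proves (b). ∎

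## V. Capacity region: realization by a network

We prove that (iv) implies (ii). A coordinate that vanishes on $\mathcal R$ is realized by a disconnected source. We may therefore assume that $\mu(\lambda)$ is bounded below by a positive constant. Put $\theta=1/100$, and choose $L$ so large that
$$\theta\,2^L\mu(\lambda)\ge1+2C(L)(C(L)+2)^2\quad\text{for all weights }\lambda.\tag{5}$$
Take the system of Theorem 2, and write its labels as bit strings of equal length. We first construct a network with capacity region $2^L\mathcal R$.

### A. Network construction

A *fresh stream* is a sequence of fair bits that the channel generates independently of all other fresh streams. A *responder* for a stream $S$ is a node that receives $S_i$ at time $i$, and nothing else. It sends a bit $[S]_i$, which can depend only on $S_1,\dots,S_{i-1}$.

A *controller* node receives nothing. At time $i$ it sends labels $\sigma_i,\sigma_i^1,\dots,\sigma_i^m$ with $(\sigma_i,\sigma_i^a)\in E_a$. Put $\sigma_i^0=\sigma_i$.

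For each $a\in[0:m]$ there is a fresh stream $U^a$ with a responder. An *$a$-box* with input stream $W$ has its own fresh stream $R$, and responders for $R$ and $R\oplus W$. Its output is
$$(B_aW)_i=[R]_i\oplus[R\oplus W]_i.$$
For each of the two streams $S=R$ and $S=R\oplus W$, the box also has responders for $S\oplus U^a$ and $S\wedge U^a$. The output of a box is a function of the current channel inputs, so it can be fed into another box. Each occurrence of $B_a$ below denotes a separate box.

Let $Q$ be another fresh stream. For each $a\in[1:m]$, let $H^a$ be the stream sent by a separate responder for $Q$. At every time the channel performs four tests.

1. In every box, $[S\oplus U^a]_i=[S]_i\oplus[U^a]_i$ and $[S\wedge U^a]_i=[S]_i\wedge[U^a]_i$.
2. For $a\in[0:m]$, $(B_a\sigma)_i=\sigma_i^a$, with one box for each bit.
3. For $a\in[1:m]$, $(B_aH^a)_i=(B_0B_0Q)_i$ and $(B_aB_0Q)_i=(B_0B_aQ)_i$.
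4. For $(a_1,a_2,a_3)\in\mathrm{Rel}(\sigma_i)$, $(B_{a_2}B_{a_1}Q)_i=(B_{a_3}B_0Q)_i$.

Source $s$ receives nothing. It sends $\max_\sigma b_s(\sigma)$ base bits and $\max_\sigma e_s(\sigma)$ bonus bits. The base bits after the first $b_s(\sigma_i)$ are set to zero, and each base bit enters its own 0-box.

Destination $s$ sends nothing. Its output $Y_{s,i}$ consists of the first $e_s(\sigma_i)$ bonus bits and the outputs of the first $b_s(\sigma_i)$ of these boxes. If any test fails at time $i$, these box outputs are replaced by fresh fair bits.

### B. Performance evaluation

*1) Achievability.* Take a perfect structure, and put $g_0=\mathrm{id}$. Divide time into blocks of length $|V|$, and index the times by pairs $(\tau,v)$, where $\tau$ is the block number. At time $(\tau,v)$:

- the controller sends $\sigma(v)$ and the labels $\sigma(g_av)$;
- the responders of $U^a$ and of all $a$-boxes repeat what they received at time $(\tau-1,g_av)$;
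- $H^a$ is the bit of $Q$ from time $(\tau-1,g_a^{-1}v)$.

All tests pass from the third block on, and base bits arrive one block after they are sent. The rates thus approach the average of $\mathbf b+\mathbf e$. By Theorem 2(a), all of $2^L\mathcal R$ is achievable.

*2) Behavior of the boxes.* Now take any code of blocklength $n$. Since there is no eavesdropper, we may fix the keys. The controller's sequence is deterministic. Call a time *quiet* if the probability that some test fails then is at most $\theta$. The next lemma is a form of the linearity and dictatorship tests of [19], [20].

**Lemma 2.** *For each quiet time $i$ and each $a$, one of the following holds. Either the output of every $a$-box at time $i$ equals a constant, or there is a time $f_a(i)<i$ such that $(B_aW)_i=W_{f_a(i)}$ for every $a$-box. Each of these equalities fails with probability at most $4\theta$.*

*Proof.* For either stream $S$ of a box, $(S_j,U^a_j)$ is uniform given the past, because $R_j$ and $U_j^a$ are fresh. So the prefixes $S$ and $U$ of length $i-1$ are independent and uniform.

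Let $F(S)$, $F'(U)$ and $F''(S\oplus U)$ be the three responses. The Fourier coefficients of their $\pm1$ versions satisfy $\sum_\alpha\hat F(\alpha)\hat F'(\alpha)\hat F''(\alpha)\ge1-2\theta$. By the Cauchy–Schwarz inequality, $|\hat F''(\alpha)|\ge1-2\theta$ for some $\alpha$. Independence of $S$ and $U$ then shows that $F$ and $F'$ are within distance $2\theta$ of affine functions $\alpha\cdot S+c$ and $\alpha\cdot U+c'$. The vector $\alpha$ is determined by $F'$, so it is the same for all $a$-boxes.

By test 1, the product $(\alpha\cdot S+c)(\alpha\cdot U+c')$ equals a function of $S\wedge U$, except with probability $5\theta<1/16$. Suppose that $\alpha$ has two nonzero coordinates, and fix all other coordinates. Nine of the sixteen remaining settings have $S\wedge U=0$ in both places, and the product takes both values on these nine. This forces an error of at least $1/16$. Likewise, if $\alpha$ has one nonzero coordinate and $(c,c')\ne(0,0)$, the error is at least $1/4$. So either $\alpha=0$, or $\alpha$ is a unit vector and $c=c'=0$. ∎

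By test 2, $\sigma_{f_a(i)}=\sigma_i^a$ whenever $i$ is quiet and $f_a(i)$ exists.

*3) Information delivered.* Let $G_0$ be the set of quiet times $i$ for which $f_0(i)$ exists and is not $f_0(i')$ for an earlier quiet time $i'$. Put $D_0=n-|G_0|$.

Conditioning on everything except the replacement bits gives
$$H(Y_s^n|M_s)\ge\theta\sum_{i\text{ not quiet}}b_s(\sigma_i).$$
Consider next a quiet time $i\notin G_0$. Except with probability $10\theta$, each received base bit equals either a constant or a bit received at the earlier time $i'$; here we use $\sigma_i=\sigma_{f_0(i)}=\sigma_{i'}$. Its entropy given the earlier outputs is therefore at most the binary entropy of $0.1$, which is less than $1-\theta$. It follows that
$$I(M_s;Y_s^n)\le\sum_{i=1}^n\big(b_s(\sigma_i)+e_s(\sigma_i)\big)-\theta\sum_{i\notin G_0}b_s(\sigma_i).\tag{6}$$

*4) The structure defined by the code.* Let $G_1=\{i\in G_0:f_0(i)\in G_0\}$. It omits at most $2D_0$ times, and $f_0f_0$ is injective on it.

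For $i\in G_1$ and $a\ge1$, test 3 shows that $(B_aH^a)_i$ equals the fair bit $Q_{f_0f_0(i)}$, except with probability $9\theta$. So $f_a(i)$ exists, and
$$H^a_{f_a(i)}=Q_{f_0f_0(i)}$$
except with probability $13\theta$. Distinct bits of $Q$ differ with probability $1/2>26\theta$. Hence $f_a$ is injective on $G_1$.

Extend each $f_a$, $a\in[0:m]$, from $G_1$ to a permutation of $[1:n]$. Let $G_2$ consist of the $i\in G_1$ with $f_a(i)\in G_1$ for all $a$. It omits at most $2(m+2)D_0$ times. On $G_2$, tests 3 and 4 equate pairs of bits of $Q$, except with probability $17\theta<1/2$. Thus
$$f_0f_a(i)=f_af_0(i),\qquad f_{a_1}f_{a_2}(i)=f_0f_{a_3}(i)\quad\text{for }(a_1,a_2,a_3)\in\mathrm{Rel}(\sigma_i).$$

Define a structure on $[1:n]$ with labels $\sigma_i$ and permutations $g_a=f_0^{-1}f_a$. Suppose that $i$ and all $g_ai$ lie in $G_2$. Then $\sigma_{g_ai}=\sigma_{f_a(i)}=\sigma_i^a$. For a required triple, put $u=g_{a_2}i$. Then
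$$f_0^2g_{a_1}u=f_0f_{a_1}u=f_{a_1}f_0u=f_{a_1}f_{a_2}i=f_0f_{a_3}i=f_0^2g_{a_3}i.$$
So $i$ is correct, and the structure has at most $2(m+2)^2D_0$ defects.

*5) Converse.* Write $\bar\mu=2^L\mu(\lambda)$. Combine (6) with (2), bounding the minimum in (2) by its second term on $G_0$ and by 1 elsewhere. By (5),
$$\sum_s\lambda_sI(M_s;Y_s^n)\le|G_0|\bar\mu+D_0\big((1-\theta)\bar\mu+1+2C(L)(m+2)^2\big)\le n\bar\mu.$$
Fano's inequality now shows that the capacity region is exactly $2^L\mathcal R$.

### C. Scaling

Let the channel be active at each time independently with probability $2^{-L}$. At the other times, it ignores its inputs and sends every node a special idle symbol. The nodes can run a code for the original network by repeating each input until it is used. So all of $\mathcal R$ is achievable.

Conversely, the idle pattern is independent of the messages. Given reliable codes, we can fix patterns with at most $(2^{-L}+o(1))n$ active times for which the error still vanishes. This gives codes for the original network. The new capacity region is therefore $\mathcal R$, and all transition probabilities are dyadic. ∎

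## VI. Capacity region: entropic characterization

**Lemma 3.** *For every system and every reward $\mathbf t:\Sigma\to\mathbb N^k$, there are integers $N,d$ and an independence subspace $\Gamma$ with the following property. As $\mathbf h$ ranges over the nonzero elements of $\Gamma_N^*\cap\Gamma$, the pair $(\mathrm{Proj}(\mathbf h),h_{[1:N]})$ ranges exactly over the pairs*
$$\Big(\sum_{v\in V}\mathbf t(\sigma(v)),\ (d+3)|V|\Big),\qquad V\text{ a perfect structure}.$$

### A. Proof of Lemma 3

The encoding of groups and linear maps by independence constraints follows [21], [12], [13]. We add a Boolean multiplication, which forces the linear maps to be permutation matrices.

*1) A group.* Take seven variables indexed by the Fano plane. Require that any three non-collinear variables be independent, and that on each line every variable be a function of the other two.

Write one variable as a function $F$ of three independent ones, bijective in each argument, and relabel so that $F(a,0,0)=F(0,a,0)=F(0,0,a)=a$. The function $F$ depends on any two of its arguments only through its value when the third is 0. It follows that $a+b:=F(a,b,0)$ is commutative and associative, and that $F=a+b+c$. The line formed by the three pairwise sums forces $2a=0$, and the independence of $a+b$ from $b$ forces uniformity. So the seven variables are the nonempty sums of three independent uniform elements of an $\mathbb F_2$-vector space $G$.

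Denote one line by $Z_1,Z_2,Z_3=Z_1+Z_2$. Let $T$ be a variable independent of all seven, and fix $t_0$ in its support.

*2) Functions.* Consider variables $W_1,W_2,W_3$ with three constraints: each $W_i$ is independent of $T$; the pairs $(T,W_i)$ and $(T,Z_i)$ determine each other; and $Z_l$ is a function of $(W_i,W_j)$ whenever $\{i,j,l\}=\{1,2,3\}$.

Relabel so that $W_i=Z_i$ when $T=t_0$. Then $Z_l=W_i+W_j$ always, so $W_i+Z_i=W_j+Z_j$. Hence $W_i=\varphi(T)+Z_i$ for a $G$-valued function $\varphi$ with $\varphi(t_0)=0$. Every such function arises in this way. We can express the following by independence constraints.

- A function $\Phi$ of $T$ is equivalent to $\varphi(T)$ if and only if $(\Phi,Z_1)$ and $(W_1,Z_1)$ determine each other.
- $\varphi(T)$ is uniform if and only if $W_1$ is independent of $Z_1$.
- $\varphi+\psi=\chi$ if and only if $\chi+Z_3$ is a function of $(\varphi+Z_1,\psi+Z_2)$. To see this, set $Z_1=\varphi$ and $Z_2=\psi$.

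Let $d\ge4$ be at least every entry of $\mathbf t$. Introduce independent uniform functions $X_1,\dots,X_d$ that together determine $T$. We can now introduce unknown functions $G^d\to G$ that vanish at 0, and impose sums and functional dependences on them. We repeatedly use one elementary fact: if $\varphi_1(a)+\varphi_2(b)=\varphi_3(a+b)$ for all $a,b$, then the three functions are affine with the same linear part.

*3) A multiplication.* Call four of the coordinates $x,y,z,w$. For nonzero linear forms $u,v$ in these, introduce a function $P_{u,v}$ of $(u,v)$. Require
$$P_{u,v}=P_{v,u},\qquad P_{u+u',v}=P_{u,v}+P_{u',v}\ \ (u\ne u'),\qquad P_{u,u}=u.$$
For $u\ne v$, the elementary fact shows that $P_{u,v}$ is affine in its first argument, with a linear part that does not depend on the choice of the form $u$. (The forms $u$ and $u+v$ are compared through a third form.) The same holds in the second argument. Therefore
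$$P_{u,v}=u*v+A_uv+A_vu\qquad(u\ne v),$$
for a single symmetric bilinear operation $*$ and linear maps $A_u$ indexed by the forms.

Setting $x=y=0$ in $P_{x+y,z}=P_{x,z}+P_{y,z}$ gives $A_{x+y}=A_x+A_y$. The identity $P_{y,x}+P_{x+y,x}=x$ then gives $x*x=x$.

*4) Identities between operators.* An *operator* is a linear map $A$ of $G$ that may depend on $(x,y)$. It is *available* if one of our functions has the form $Aw+o(x,y)$ for some offset $o$. Unknown constant operators are made available by the elementary fact. The functions $P_{x,w}$ and $P_{y,w}$ make available
$$\Delta(x)=(x*\cdot)+A_x,\qquad\Delta'(y)=(y*\cdot)+A_y.$$

Let $A$ be available, and let $\psi$ be one of our functions that depends only on $(x,y,z)$. Introduce a function $\chi$ of $(x,y,\psi)$ and a function $\chi'$ of $(x,y,\psi+w)$, with $\chi+\chi'=Aw+o$. Such functions exist, and setting $w=\psi$ shows that $\chi=A\psi+o'(x,y)$.

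By iteration we obtain $Fz+o(x,y)$ for any polynomial $F$ in available operators. Requiring this to be a function of $(x,y)$ expresses the identity $F=0$.

Require $\Delta(x)\Delta'(y)=\Delta'(y)\Delta(x)$. Taking differences gives $x*(y*z)=y*(x*z)$, so $*$ is associative. Hence $G$ is a finite Boolean ring, that is, $G=\mathbb F_2^V$ for a finite set $V$. The maps $A_x$ and $A_y$ commute with all diagonal matrices and are therefore diagonal. So each of $\Delta(x)$ and $\Delta'(y)$ ranges over all diagonal matrices.

*5) The structure.* Introduce constant operators $\pi_\sigma,g_a,g'_a$. Require that $g_ag_a'=1$, that $\pi_\sigma$ and $g_a\Delta(x)g_a'$ commute with $\Delta'(y)$, and that
$$\sum_\sigma\pi_\sigma=1,\qquad\pi_\sigma\pi_{\sigma'}=0\quad(\sigma\ne\sigma').$$
Then the $\pi_\sigma$ are the diagonal projections of a labeling of $V$. Each $g_a$ normalizes the diagonal algebra over $\mathbb F_2$, so it is a permutation matrix. The structure has no defects exactly when
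$$\pi_{\sigma'}g_a\pi_\sigma=0\ \text{ for }(\sigma,\sigma')\notin E_a,\qquad(g_{a_1}g_{a_2}+g_{a_3})\pi_\sigma=0\ \text{ for }(a_1,a_2,a_3)\in\mathrm{Rel}(\sigma).$$
Impose these identities as well.

Finally, require variable number $s\in[1:k]$ to be equivalent to $(\pi_\sigma X_i:\sigma\in\Sigma,\ i\le t_s(\sigma))$. These functions are again obtained from the elementary fact. The entropy of this variable is $\sum_vt_s(\sigma(v))$. All variables are functions of $T$ and the Fano variables, so the total entropy is $(d+3)|V|$. Conversely, every perfect structure gives a solution, with $G=\mathbb F_2^V$ and $P_{u,v}=u\wedge v$. ∎

### B. Equivalence of (iii) and (iv)

The set $\Gamma_N^*\cap\Gamma$ contains 0 and is closed under addition. So the set projected in (1) is the convex closure of 0 and the points $c\,\mathbf h/h_{[1:N]}$ with $0\ne\mathbf h\in\Gamma_N^*\cap\Gamma$. In particular, it is compact.

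Assume (iv). Apply Lemma 3 to the system of Theorem 2, with $\mathbf t=\mathbf b+\mathbf e$, and put $c=(d+3)2^{-L}$. By (a), and by (b) with $D=0$, the projections of these points form a dense subset of $\mathcal R$. This gives (1).

Assume (iii). For fixed alphabets, the distributions that satisfy the constraints form a semialgebraic set defined over $\mathbb Q$. Its real algebraic points are dense in it and can be listed, and their entropies are computable. So $\mathcal R$ is the convex corner generated by a bounded computable sequence, which gives (iv). This completes the proof of Theorem 1. ∎

## VII. Conclusion

For computable transition probabilities and sources with private keys, the capacity regions of discrete memoryless wiretap networks are exactly the enumerable convex corners. Eavesdroppers add no new regions, and each region has an exact formula in the entropic region. Our networks use noise, and their number of nodes depends on the region. We do not know whether the number of nodes can be bounded in terms of $k$, or whether noiseless networks of point-to-point links already realize every enumerable convex corner.

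## Appendix A: Proof of Lemma 1

For a matrix $A$, let $\tau(A)$ be its normalized trace, and put $\|A\|^2=\tau(A^*A)$. A *measurement* is a finite family of orthogonal projections that sum to the identity. Measurements $(P_a)$ indexed by $\mathbb F_2^n$ correspond to $n$-tuples of commuting Hermitian involutions $\sum_a(-1)^{a_t}P_a$.

**Theorem 3** (Bowen, Chapman and Vidick [17, Theorems 1.1 and 2.31]). *From a Turing machine $M$ one can construct the following game in polynomial time. A uniform seed $r\in\{0,1\}^\ell$ determines two questions $x(r)$ and $x(\bar r)$, where $\bar r$ is $r$ with its first bit flipped. Each answer lies in $\mathbb F_2^w$, and a fixed set of its coordinates is called readable. A pair of answers $(a,b)$ with readable part $z$ is accepted if it satisfies a list of equations*
$$\alpha_e(r,z)\cdot(a,b)=c_e(r,z).$$
*All lengths are polynomial in $|M|$, and the questions and equations are computable in polynomial time. Moreover:*

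1. *If $M$ halts, there are signed permutation matrices $U_{x,t}$, $t\in[1:w]$, on a nonempty finite set $\Omega$. They square to the identity and are diagonal for readable $t$. For each $r$, the $2w$ matrices of $x(r)$ and $x(\bar r)$ commute, and every joint eigenvalue pattern $(-1)^{(a,b)}$ of these matrices is accepted.*
2. *If $M$ does not halt, then for all finite-dimensional measurements $(P_a^x)$, answers drawn with probabilities $\tau(P_a^{x(r)}P_b^{x(\bar r)})$ are accepted with probability at most $1/2$.*

In this statement we have padded the answers to a common format and added a seed bit that exchanges the two questions.

The passage from these games to tests on permutations is due to [16]. A permutation for each answer bit of each question would be too many for us. We instead store the matrices in a table sorted by question, using two lemmas. The first is a variant of the sortedness test of [22].

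**Lemma 4.** *Let $(y_u)_{0\le u<2^\ell}$ be a sequence in a partially ordered set. Call $u$ flawed if $y_u\not\preceq y_{u+2^i}$ for some $i$ with $u+2^i<2^\ell$. If $f$ positions are flawed, then deleting at most $8\ell(\ell+1)f$ positions leaves a nondecreasing sequence.*

*Proof.* Walk from $u$ to $u\pm\delta$ modulo $2^\ell$ by adding or subtracting the binary digits of $\delta$ one at a time. Delete $u$ if, for some $j\in[1:\ell]$ and some sign, at least a quarter of the walks with $\delta<2^j$ meet a flawed position. For fixed $\delta$ and sign, at most $(\ell+1)f$ starting points meet one. This gives the bound.

Let $u<u'$ remain, with $2^{j-1}\le u'-u<2^j$. The interval $[u:u']$ has more than $2^{j-1}$ elements. So one of them is reached from both ends without meeting a flawed position, and $y_u\preceq y_{u'}$. ∎

**Lemma 5.** *If Hermitian involutions $U_1,\dots,U_n$ satisfy $\|U_sU_t-U_tU_s\|\le\delta\le2$, then there are commuting Hermitian involutions $U_t'$ with $\|U_t-U'_t\|=O(n^2\sqrt\delta)$.*

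*Proof.* We use Fourier averaging as in [23], and the following theorem of de la Salle [24, Theorem 1.2]. If positive matrices $A_a$ sum to the identity and $\sum_a\|A_a\|^2>1-\eta$, then some measurement satisfies $\sum_a\|A_a-R_a\|^2<9\eta$.

Put $U^\alpha=U_1^{\alpha_1}\cdots U_n^{\alpha_n}$, so that $\|U^\alpha U^\beta-U^{\alpha+\beta}\|\le n^2\delta$. Let $B_a=\mathrm E_\alpha(-1)^{\alpha\cdot a}U^\alpha$ and $A_a=B_aB_a^*$. Then
$$\hat A(\gamma):=\sum_a(-1)^{\gamma\cdot a}A_a=\mathrm E_\beta\,U^{\gamma+\beta}(U^\beta)^*.$$
Thus $\hat A(0)$ is the identity, and $\hat A(\gamma)$ is within $n^2\delta$ of $U^\gamma$. By Parseval's identity, $\sum_a\|A_a\|^2\ge1-2n^2\delta$.

The resulting measurement satisfies $\mathrm E_\gamma\|\hat R(\gamma)-U^\gamma\|=O(n^2\sqrt\delta)$. Take $U'_t=\hat R(1_t)$, where $1_t$ is the $t$th unit vector. Comparing $\hat R(\gamma+1_t)\hat R(\gamma)^*$ with $U^{\gamma+1_t}(U^\gamma)^*$, and averaging over $\gamma$, proves the claim. ∎

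### A. Construction

Identify $\{0,1\}^\ell$ with the integers modulo $2^\ell$. The label of a point $v$ contains an address $u(v)$, a seed $r(v)$, and the signs and choices mentioned below. Write $x(v)=x(r(v))$, and order the questions lexicographically. A signed permutation acts on the basis vectors $|v\rangle$, with its sign at $v$ stored in the label of $v$.

We use permutations $T_0,\dots,T_{\ell-1}$, signed permutations $G_1,\dots,G_w$ and $C_{e,t}$, and two products $P$ and $S$ of $2\ell-1$ further permutations each. Put $T_\ell=\mathrm{id}$ and $G_{w+t}=S^{-1}G_tS$. The rule at $v$ demands the following.

1. $T_iT_jv=T_jT_iv$, $T_i^2v=T_{i+1}v$, and $u(T_iv)=u(v)+2^i$.
2. Each factor of $P$ and $S$ sends $v$ to $v$ or to some $T_i^{\pm1}v$, as the label chooses. Also, $u(Pv)=r(v)$ and $r(Sv)=\overline{r(v)}$.
3. For $t\le w$, $r(G_tv)=r(v)$. If $u(v)+2^i<2^\ell$ as integers, then $x(v)\le x(T_iv)$. If these two questions are equal, then $G_tT_i|v\rangle=T_iG_t|v\rangle$ for $t\le w$.
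4. For $s,t\le2w$, $G_t^2|v\rangle=|v\rangle$ and $G_sG_t|v\rangle=G_tG_s|v\rangle$. For readable $t$, $G_t|v\rangle=(-1)^{z_t(v)}|v\rangle$ for a bit $z_t(v)$.
5. With $\alpha_e$ and $c_e$ evaluated at $(r(v),z(v))$,
$$C_{e,t}|v\rangle=G_t^{\alpha_{e,t}}|v\rangle,\qquad C_{e,1}\cdots C_{e,2w}|v\rangle=(-1)^{c_e}|v\rangle.$$

There are polynomially many words, all of polynomial length. Section II-D and padding therefore give a system of the required form.

### B. The machine halts

Choose a permutation $\pi$ of the seeds such that $x(\pi(u))$ is nondecreasing in $u$. On $V=\Omega\times\{0,1\}^\ell$, give $(\omega,u)$ the address $u$ and the seed $\pi(u)$. Let $T_i$, $P$ and $S$ fix $\omega$ and send $u$ to $u+2^i$, $\pi(u)$ and $\pi^{-1}(\overline{\pi(u)})$, respectively.

By Beneš's theorem [25], every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations, each of which changes only one fixed bit. This supplies the factors of $P$ and $S$.

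Let $G_t$ act on $\Omega\times\{u\}$ as $U_{x(\pi(u)),t}$. Since the readable matrices commute with the others, $z(v)$ is invariant under all $G_t$. So the first equation in rule 5 defines a signed permutation. The second holds because all joint eigenvalue patterns are accepted. The structure is perfect.

### C. The machine does not halt

Let a fraction $\varepsilon$ of the points be defects. Call a quantity *small* if it is at most $\mathrm{poly}(|M|)\varepsilon^\gamma$ for an absolute constant $\gamma>0$. *Most* means all but a small fraction. We construct measurements that are rejected with small probability. By Theorem 3, this implies $\varepsilon\ge1/\mathrm{poly}(|M|)$.

*1) Coordinates.* Put $T^\delta=\prod_iT_i^{\delta_i}$. The word $T^\delta T_i$ can be rewritten as $T^{\delta+2^i}$ by $O(\ell^2)$ uses of rule 1. The Hamming distance between permutations is invariant under multiplication on either side. So, for every $\delta$, these two permutations agree at most points.

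For an address $u_0$, define
$$\Omega=\{v:u(v)=u_0\},\qquad\phi(v)=T^{u_0-u(v)}v.$$
If $u_0$ and $v$ are independent and uniform, then $u_0-u(v)$ is independent of $v$. Hence, except with small probability, $\phi(v)\in\Omega$ and $\phi(T_iv)=\phi(v)$ for all $i$.

The map $v\mapsto(\phi(v),u(v))$ is injective, and the mean of $2^\ell|\Omega|$ is $|V|$. We can therefore fix $u_0$ so that the preceding statements hold for most $v$, and this map covers most of $\Omega\times\{0,1\}^\ell$.

By rule 2, $P$ and $S$ preserve $\phi$ at most points. At those points,
$$\psi(v):=(\phi(v),r(v))=(\phi(Pv),u(Pv)).$$
So $\psi$ is also a bijection between most of $V$ and most of $\Omega\times\{0,1\}^\ell$.

*2) Dependence on the question only.* The *record* of $v$ consists of $x(v)$ and, for each $t\le w$, the point $\phi(G_tv)$ and the sign of $G_t$ at $v$. Say that one record precedes another if its question is smaller or the two records are equal.

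Place the record of $v$ at $(\phi(v),u(v))$, and fill the empty places arbitrarily. By rule 3, a small fraction of the places are flawed. Apply Lemma 4 for each $\omega\in\Omega$. It shows that, after a small fraction of the points is deleted, the record is a function of $(\phi(v),x(v))$.

For each $(x,t)$ this defines a partial signed map on $\Omega$. Keep it where applying it twice gives the identity; for readable $t$, keep it only at fixed points. Use the identity elsewhere. We obtain Hermitian involutions $U_{x,t}$, which are diagonal for readable $t$. By rules 2–4, $\psi$ carries $G_t$ to $\bigoplus_rU_{x(r),t}$ and $G_{w+t}$ to $\bigoplus_rU_{x(\bar r),t}$, at most points.

Fix $r$. Denote its $2w$ matrices by $U_1,\dots,U_{2w}$, and the joint measurement of the readable ones by $(Z_z)$. Put
$$\Pi_{e,t}=\sum_{z:\ \alpha_{e,t}(r,z)=1}Z_z,\qquad J_e=\sum_z(-1)^{c_e(r,z)}Z_z.$$
After a change at a small fraction of the points, $\psi$ carries $C_{e,t}$ to a direct sum, over $r$, of signed permutation matrices $\tilde C_{e,t}$. By rules 4 and 5, the norms
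$$\|U_sU_t-U_tU_s\|,\qquad\|\tilde C_{e,t}-(U_t\Pi_{e,t}+1-\Pi_{e,t})\|,\qquad\|\tilde C_{e,1}\cdots\tilde C_{e,2w}-J_e\|\tag{A-1}$$
are small on average over $r$. All estimates below are averaged over $r$ in the same way.

*3) The measurements.* Apply Lemma 5 to the $w$ matrices of each question $x$, obtaining a measurement $(P_a^x)$. Apply it also to the $2w$ matrices of each seed, obtaining involutions $U_t'$ and a measurement $(R_{a,b})$.

By Parseval's identity, each of $P^{x(r)}$, $P^{x(\bar r)}$ and $Z$ is close to the corresponding marginal of $R$, in the sense that the sum of the squared distances is small. It follows that
$$\sum_{a,b}\|P_a^{x(r)}P_b^{x(\bar r)}-R_{a,b}\|^2$$
is small. The squared norms of the two terms are $\tau(P_a^{x(r)}P_b^{x(\bar r)})$ and $\tau(R_{a,b})$. So these two distributions have small total variation distance.

Let $(R_z)$ be the readable marginal of $R$. For every set $\mathcal Z$ of readable patterns,
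$$\Big\|\sum_{z\in\mathcal Z}(Z_z-R_z)\Big\|^2\le1-\sum_z\tau(Z_zR_z)=\frac12\sum_z\|Z_z-R_z\|^2.$$
Replace $U_t$ by $U'_t$ and $Z_z$ by $R_z$ in the matrices $U_t\Pi_{e,t}+1-\Pi_{e,t}$ and $J_e$. This changes them by a small amount and gives commuting unitaries $C'_{e,t}$ and $J'_e$. By (A-1),
$$\|C'_{e,1}\cdots C'_{e,2w}-J_e'\|^2$$
is small. This quantity is four times the probability that equation $e$ fails under the distribution $\tau(R_{a,b})$. A union bound over the equations shows that the measurements $(P_a^x)$ are rejected with small probability. ∎
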